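# Stale Feedback Costs a Logarithm: Competitive Coded Scheduling over Arbitrarily Varying Linear Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—A base-station with $M$ antennas sends private data to $K$ users over a noiseless linear channel. The channel matrices change adversarially, and all users report them after arbitrary unknown delays. Control information is free. We measure throughput against a clairvoyant scheduler that sees each channel before transmitting. Over any field with more than $MK$ elements, our algorithm `Coded-Backpressure` obtains in expectation a $1/(\ln K+\ln\ln K+O(1))$ fraction of the clairvoyant throughput on every channel sequence, up to an additive $C(1+\sqrt D)$. Here $D$ is the total delay, and $C$ is exponential in $K$ but independent of the horizon. Over finite fields, no policy improves this ratio by more than an additive constant. For complex channels on which any $M$ single-antenna users can always be served together, we show that the optimal ratio of linear policies is $\ln M+O(\ln\ln M)$, however many users there are.**

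***Index Terms*—wireless, scheduling, network coding, competitive analysis, delayed feedback**

## I. Introduction

A wireless scheduler often acts on channel reports that are out of date. Huang and Huang [1] studied the extreme form of this difficulty: a base-station serves $M$ of $K$ users, the channels vary arbitrarily, and feedback is delayed arbitrarily. They obtained regret $O(\sqrt{MK}(\sqrt T+\sqrt{D\log D}))$ over $T$ slots against the best *fixed* set of users. Nearly optimal bounds for that benchmark are now known [2], [3].

The underlying goal, however, is throughput, and a fixed set of users can be a weak benchmark for it. Suppose one uniformly random user is reachable in each slot. A clairvoyant scheduler delivers one packet per slot, while any policy that merely selects $M$ users delivers $M/K$ on average.

We ask how much of the *clairvoyant* throughput can be guaranteed under arbitrary dynamics and delay. We let users overhear transmissions and report their channels, and we let the base-station code across users. For noiseless linear channels we prove the following.

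1. Over a field with more than $MK$ elements, one algorithm has competitive ratio at most $\ln K+\ln\ln K+3$ (Theorem 5). It tolerates any outages, correlation and rank deficiency, and any numbers of antennas.
2. Over a finite field, every policy, linear or not, has ratio at least $\ln K+\ln\ln K-7$ (Theorem 7).
3. Over $\mathbb C$, if any $M$ single-antenna users can always be served together, the optimal ratio of linear policies is $\ln M+O(\ln\ln M)$ for every $K\ge M$ (Theorem 8).

Coding with stale feedback has mostly been studied under statistical assumptions. For i.i.d. erasures, the capacity was found for two users in [4], and for three users and certain symmetric or independent models in [5], [6]. Two-user channels with memory are treated in [7]. Maddah-Ali and Tse [8] showed that i.i.d. Rayleigh fading with $M\ge K$ loses exactly the factor $1+\frac12+\dots+\frac1K$ in degrees of freedom, and [9] treats some multi-antenna receivers. Guarantees for individual channel sequences are known for a single user [10].

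To our knowledge, no logarithmic guarantee was known even for i.i.d. channel matrices with a general law. Theorem 7 also shows that the harmonic factor of [8] is not the worst case: the optimal ratio exceeds it by an unbounded amount.

Several of our tools are borrowed. The coding step is a vector form of Wang's packet evolution [5] and uses overheard equations as in [8]. The control rule combines backpressure [11], [12], applied to coded broadcast in [13], with Blackwell's minimax argument [14] and multiplicative weights [15]. Delay is handled by the pooling device of [16]. The new ingredients are a bound valid for all queue prices and all channel matrices (Lemmas 2 and 3), the hard distribution in Theorem 7, and the virtual receivers in Theorem 8.

## II. Notation

Write $[K]=\{1,\dots,K\}$ and $y^+=\max\{y,0\}$. For subspaces $X,Z$, let $\dim(X\mid Z)=\dim(X+Z)-\dim Z$. The function

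$$\mathsf h(y)=\sum_{l\ge1}\Big(\frac1l-\frac1{l+y}\Big)=\int_0^\infty\frac{1-e^{-ys}}{e^s-1}\,ds$$

equals $1+\frac12+\dots+\frac1y$ at positive integers. Since $\mathsf h(1)=1$ and $\mathsf h'(y)\le1/y$, we have $\mathsf h(y)\le1+\ln y$ for $y\ge1$.

Let $\rho_k\ge1$ solve $\rho_k-\ln\rho_k=1+\ln k$. Then $\rho_1=1$ and

$$\rho_k<\ln k+\ln\ln k+3\qquad(k\ge2).\tag{1}$$

Indeed, the right side $y$ satisfies $1<y\le2\ln k+2<e^2\ln k$, so $y-\ln y>1+\ln k$.

## III. Problem Setting

Fix a field $\mathbb F$. Each user has an unlimited backlog of private data symbols in $\mathbb F$, which are independent and uniform when $\mathbb F$ is finite. A policy reads boundedly many of them in a finite horizon.

In slot $t$ the base-station sends $x_t\in\mathbb F^M$, and user $i$ receives $H_{t,i}x_t$. The matrix $H_{t,i}$ has $M$ columns and any finite number of rows. The environment chooses $H_t=(H_{t,i})_{i\in[K]}$ arbitrarily. It may use the policy's past random choices, but not its current ones or the data.

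The base-station learns $H_t$ at the end of slot $t+d_t$. The integer delays $d_t\ge0$ are fixed in advance and unknown, and $D=\sum_{t\le T}d_t$. Even when $d_t=0$, the input $x_t$ is chosen without knowing $H_t$.

As in [5], [8], control information is not charged: at decoding time, users know the channels, the delays and the policy's random choices. The *throughput* $U_T$ is the number of data symbols whose values their intended users can determine after $T$ slots.

A policy is *linear* if each entry of $x_t$ is a linear form in the data, with coefficients depending only on the feedback and the random choices. A user then decodes a symbol exactly when it lies in the span of the forms that the user has received.

For $S\subseteq[K]$, let $f_t(S)$ be the rank of the matrix obtained by stacking $H_{t,i}$, $i\in S$. Put

$$\mathrm{OPT}_T(S)=\sum_{t=1}^Tf_t(S),\qquad \mathrm{OPT}_T=\mathrm{OPT}_T([K]).$$

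A clairvoyant base-station delivers $\mathrm{OPT}_T(S)$ symbols to $S$ by selecting independent rows in each slot and inverting them. This is optimal, as it is the total dimension that $S$ observes.

**Definition 1 (Competitive Ratio).** *A policy is $\rho$-competitive on a class of channel sequences if $\mathrm{OPT}_T/\rho-\mathbb E[U_T]\le o(T)$, uniformly over the class, whenever $D=o(T^2)$. The optimal ratio is the infimum of the attainable $\rho$.*

Our algorithm competes with all subsets of users at once, through the benchmark

$$\mathfrak B_T=\max_{\emptyset\ne S\subseteq[K]}\frac{\mathrm{OPT}_T(S)}{\rho_{|S|}}.$$

**Remark.** Suppose $H_{t,i}=r_{t,i}h_{t,i}$, where $r_{t,i}\in\{0,1\}$ and any $M\le K$ of the rows $h_{t,i}$ are independent. Then $\mathrm{OPT}_T=\sum_t\max_{|S|=M}\sum_{i\in S}r_{t,i}$. This is the benchmark of [1] with the maximum moved inside the sum. The models differ in two further ways. Here all users listen and report, whereas [1] has semi-bandit feedback. On the other hand, [1] grants $M$ interference-free links, and we do not. Corollary 6 treats interference-free links.

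All proofs are in the appendix.

## IV. Preliminaries

### A. Coding over Overheard Symbols

For every pair $i\in A\subseteq[K]$, the base-station keeps a queue $Q_{i,A}$ of linear forms in the data. Informally, these forms are useful to user $i$ and cause no interference to any user in $A$.

Let $\mathcal L_i$ list the contents of all queues of user $i$. Let $W_i$ be the span of that user's data symbols admitted so far, and $Y_i$ the span of the forms it has received. The state is *valid* if:

- **(V1)** $W_i\subseteq Y_i+\operatorname{span}\mathcal L_i$ for every $i$;
- **(V2)** every form in $Q_{i,A}$ lies in $W_j+Y_j$ for every $j\in A$.

Admitting a fresh symbol of user $i$ into $Q_{i,\{i\}}$ preserves validity, and so does enlarging any $Y_i$.

**Lemma 1.** *Let $|\mathbb F|>MK$ and let the state be valid. Fix $I\subseteq A$, and for $i\in I$ let $z_i$ be a column of $M$ entries of $Q_{i,A}$. There are scalars $c_i$, not depending on the coming channel $H$, with the following property.*

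*Send $x=\sum_{i\in I}c_iz_i$. Let $G$ be any invertible $M\times M$ matrix with disjoint, possibly empty, row blocks $G_1,\dots,G_K$, where $G_j$ consists of rows of $H_j$. The state remains valid if, for each $i\in I$, we*

1. *replace $z_i$ by $Gx$ in $Q_{i,A}$;*
2. *delete $G_ix$ from $Q_{i,A}$;*
3. *for any chosen users $j\notin A$, move $G_jx$ from $Q_{i,A}$ to $Q_{i,A\cup\{j\}}$.*

Thus the queue lengths depend on the channel only through the numbers of rows in the blocks $G_j$.

### B. Choosing a Transmission without Knowing the Channel

A *price vector* assigns $\phi_{i,A}\in[0,1]$ to each queue, with $\phi_{i,\{i\}}=1$. For $g\in\mathbb R_+^K$ define

$$\Gamma(A,g)=\sum_{i\in A}\gamma_i(A,g),\qquad \gamma_i(A,g)=g_i\phi_{i,A}+\sum_{j\notin A}g_j\big(\phi_{i,A}-\phi_{i,A\cup\{j\}}\big)^+ .$$

This is the total drop in price when $A$ is served and each block $G_j$ has $g_j$ rows. The next lemma is the source of the logarithm.

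**Lemma 2.** *For every price vector and every $g\in\mathbb R_+^K$ with at most $k$ nonzero entries, $\max_A\Gamma(A,g)\ge\|g\|_1/\rho_k$.*

Let $\mathcal R$ be the finite set of nondecreasing functions $f:2^{[K]}\to\{0,\dots,M\}$ with $f(\emptyset)=0$. It contains every $f_t$. For an ordering $\pi$ of the users, put

$$g^\pi_{\pi(l)}(f)=f(\{\pi(1),\dots,\pi(l)\})-f(\{\pi(1),\dots,\pi(l-1)\}).$$

By extending a basis one user at a time, we can select $g_j^\pi(f_t)$ rows from each $H_{t,j}$ so that all selected rows are independent. Define $\Gamma^*(A,f)=\max_\pi\Gamma(A,g^\pi(f))$.

**Lemma 3.** *For every price vector and every distribution $q$ on nonempty subsets of $[K]$, there is a distribution $p$ on nonempty subsets such that*

$$\mathbb E_{A\sim p}\,\Gamma^*(A,f)\ \ge\ \sum_Sq_S\frac{f(S)}{\rho_{|S|}}\qquad\text{for all }f\in\mathcal R.$$

Such a $p$ can be found by solving a finite linear program.

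## V. The `Coded-Backpressure` Algorithm

We first treat zero delay. Coded slots give each user linear equations in its own data. Occasional checkpoint slots supply the missing equations, so that the data can be decoded.

---

**Algorithm 1: One thread of `Coded-Backpressure`**

**Input:** $\epsilon\in(0,1/4)$. Set $V=\lceil KM\rho_K/\epsilon\rceil$.

**Initialize:** Put $M$ fresh symbols in each $Q_{i,\{i\}}$ and leave the other queues empty. Let the checkpoint list $C_i$ be a copy of $\mathcal L_i$. Set $\nu_S=1$ for all nonempty $S$.

**In each slot $t$:**

1. With probability $\epsilon$, run a *checkpoint slot*.
   - Draw a user $i$ and an antenna $a$ uniformly and independently. Send the first form of $C_i$ on antenna $a$, and zero on the others.
   - On feedback, if column $a$ of $H_{t,i}$ is nonzero, delete that form from $C_i$. Call this a *success* for $i$.
   - If $C_i$ is now empty, replace it by a copy of the current $\mathcal L_i$.
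2. Otherwise, run a *coded slot*.
   - For $|A|\ge2$, set $\phi_{i,A}=\min\{1,(|Q_{i,A}|-M)^+/V\}$.
   - Draw $A$ from the distribution of Lemma 3, with $q_S\propto\nu_S$.
   - Let $I=\{i\in A:|Q_{i,A}|\ge M\}$, and send the vector $x$ of Lemma 1.
   - On feedback, choose $\pi$ attaining $\Gamma^*(A,f_t)$. Select the corresponding independent rows and complete them to an invertible $G$.
   - Update the queues as in Lemma 1, moving $G_jx$ exactly when $\phi_{i,A\cup\{j\}}<\phi_{i,A}$.
   - Refill each $Q_{i,\{i\}}$ to length $M$ with fresh symbols.
3. Multiply each $\nu_S$ by $(1+\epsilon)^{f_t(S)/(M\rho_{|S|})}$.

---

**Theorem 4.** *If $|\mathbb F|>MK$ and all delays are zero, Algorithm 1 satisfies*

$$\mathbb E[U_T]\ge(1-4\epsilon)\,\mathbb E[\mathfrak B_T]-C$$

*for every environment and every $T$, where $C=2^K\operatorname{poly}(K,M,1/\epsilon)$.*

With delays, we run several threads on disjoint data.

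---

**Algorithm 2: `Coded-Backpressure`**

1. Give each slot to the oldest thread that is not waiting for feedback. If there is none, start a new copy of Algorithm 1 and give it the slot.
2. When $H_s$ arrives, pass it to the thread that used slot $s$.

---

**Theorem 5 (Main Result).** *Let $|\mathbb F|>MK$. For every environment, delay sequence and horizon, the linear policy `Coded-Backpressure` satisfies*

$$\mathbb E[U_T]\ \ge\ (1-4\epsilon)\,\mathbb E\Big[\max_{S\neq\emptyset}\frac{\mathrm{OPT}_T(S)}{\rho_{|S|}}\Big]-C\big(1+\sqrt{2D}\big),$$

*with $C$ as in Theorem 4. In particular, for $K\ge2$ and small enough $\epsilon$, it is $(\ln K+\ln\ln K+3)$-competitive on the class of all channel sequences.*

The algorithm needs neither $T$ nor $D$. Since $\rho_1=1$, it also nearly matches the best fixed user.

The theorem applies as follows to the interference-free links of [1].

**Corollary 6.** *Let $M$ divide $K$, let $|\mathbb F|>K/M$, and fix any link states $r_{t,i}\in\{0,1\}$ in advance. Suppose there are $M$ non-interfering subchannels. Each user listens to one assigned subchannel, receives its symbol when $r_{t,i}=1$, and reports $r_{t,i}$ with delay $d_t$. Then some linear policy has*

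$$\mathbb E[U_T]\ge\frac{(1-4\epsilon)(1-1/e)}{\rho_{K/M}}\sum_{t=1}^T\max_{|S|=M}\sum_{i\in S}r_{t,i}-O_{K,M,\epsilon}(1+\sqrt D).$$

The loss factor is $O(\log(2K/M))$. By the example in Section I, policies that only select users lose a factor of at least $K/M$ in the worst case.

## VI. Lower Bounds

Both lower bounds hold with zero delay, on i.i.d. channels whose law is known to the policy. In both, $\mathrm{OPT}_T$ is deterministic, so averaging gives a fixed bad sequence for each policy and horizon.

**Theorem 7.** *Let $\mathbb F$ be finite, $K\ge4$ and $M\ge1$. There is an i.i.d. channel with $\mathrm{OPT}_T=T$ on which every policy satisfies*

$$(\ln K+\ln\ln K-7)\,\mathbb E[U_T]\le T.$$

*Hence, if $|\mathbb F|>MK$, the optimal ratio on the class of all sequences lies between $\ln K+\ln\ln K-7$ and $\ln K+\ln\ln K+3$.*

The channel in Theorem 7 has severe outages. To see what happens without them, call a sequence *regular* if each $H_{t,i}$ is a single row and any $M$ rows in the same slot are independent. Then $\mathrm{OPT}_T(S)=MT$ whenever $|S|\ge M$.

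One might hope that many overhearing users remove the loss on regular sequences. The known converse does not exclude this: for Rayleigh fading, [8] bounds the throughput per slot by $K/\sum_{k\le K}\frac1{\min\{k,M\}}$, which tends to $M$ as $K$ grows. For linear policies under arbitrary dynamics, the logarithm remains.

**Theorem 8.** *Let $\mathbb F=\mathbb C$ and $K\ge M\ge3$. For every integer $L\ge1$ there is a regular i.i.d. channel on which every linear policy satisfies*

$$\mathbb E[U_T]\le\frac{M+L-1}{\mathsf h(L)}\,T.$$

*Hence the optimal ratio of linear policies on regular sequences lies between $\ln M-\ln\ln M-1$ and $\ln M+\ln\ln M+3$.*

## VII. Conclusion

For noiseless linear broadcast over a large enough finite field, with delayed reports from all users, the price of not knowing an arbitrarily varying channel is the factor $\ln K+\ln\ln K+O(1)$. Further delay costs only an additive $O(\sqrt D)$.

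Our algorithm is not computationally efficient, and its additive constant is exponential in $K$. We do not know whether these costs are necessary, or whether Theorem 8 extends to nonlinear policies.

## Appendix: Technical Proofs

### A. Proof of Lemma 1

For $i\in I$, let $Z_i$ be the span of $Y_i$ and of the entries of $\mathcal L_i$ outside $z_i$. By (V2) and then (V1), for each $k\in I$ there is an $M\times M$ matrix $B_{ik}$ with

$$z_k\equiv B_{ik}z_i\pmod{Z_i}$$

entrywise. Take $B_{ii}$ to be the identity.

The polynomial $\det(\sum_{k\in I}c_kB_{ik})$ has degree at most $M$ in $c$. It is nonzero, since it equals $1$ at the $i$-th unit vector. The product of these polynomials over $i\in I$ is therefore nonzero and has degree at most $MK<|\mathbb F|$. Choose $c$ at which it does not vanish.

For each $i\in I$, the entries of $x$ now span the same space as those of $z_i$ modulo $Z_i$. So do the entries of $Gx$, and step 1 preserves (V1). It preserves (V2) because every entry of $Gx$ lies in the subspace $\bigcap_{j\in A}(W_j+Y_j)$.

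After the transmission, the entries of $G_jx$ lie in $Y_j$ for every $j$. Hence the deletion in step 2 preserves (V1), and the moves in step 3 preserve (V2). Neither step affects the other condition. ∎

### B. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Assume $g\ne0$. Since $\rho_k$ increases with $k$, we may relabel the users so that $g_1\ge\dots\ge g_k>0$ are the nonzero entries. Since $\Gamma(\{1\},g)\ge g_1>0$, we may rescale $g$ so that $\max_A\Gamma(A,g)=1$. Put $P_m=g_1+\dots+g_m$. We must show $P_k\le\rho_k$.

Fix $m\le k$. Give each $j\in[m]$ an independent exponential clock of rate $g_j$, and let $X_s$ be the set of clocks that have rung by time $s$. For $i\in[m]$ define

$$u_i(s)=\mathbb E\big[\mathbb 1\{i\notin X_s\}\,\phi_{i,X_s\cup\{i\}}\big].$$

Then $u_i(0)=1$ and $u_i(\infty)=0$. The forward equation of the Markov chain $X_s$ gives

$$-u_i'(s)=\sum_{i\in A\subseteq[m]}\mathbb P(X_s=A\setminus\{i\})\Big[g_i\phi_{i,A}+\sum_{j\in[m]\setminus A}g_j(\phi_{i,A}-\phi_{i,A\cup\{j\}})\Big],$$

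where the outer sum is over $A$. The bracket is at most $\gamma_i(A,g)$, which is nonnegative. By independence,

$$\mathbb P(X_s=A\setminus\{i\})=\frac{\mathbb P(X_s=A)}{e^{g_is}-1}.$$

The function $y\mapsto y/(e^{ys}-1)$ is decreasing, and $g_i\ge g_m$. Therefore

$$-\sum_{i\le m}g_iu_i'(s)\le\frac{g_m}{e^{g_ms}-1}\sum_{\emptyset\ne A\subseteq[m]}\mathbb P(X_s=A)\,\Gamma(A,g)\le\frac{g_m(1-e^{-P_ms})}{e^{g_ms}-1}.$$

Integrating over $s>0$ gives $P_m\le\mathsf h(P_m/g_m)\le1+\ln(P_m/g_m)$. Equivalently,

$$g_me^{P_m-1}\le P_m\qquad(1\le m\le k).\tag{2}$$

If $P_k\le1$ we are done, so assume $P_k>1$. For $m=1$, (2) gives $e^{P_1-1}\le1<P_k$. For $m\ge2$, it gives

$$e^{P_m-1}-e^{P_{m-1}-1}\le g_me^{P_m-1}\le P_k.$$

Summing yields $e^{P_k-1}\le kP_k$, that is, $P_k-\ln P_k\le1+\ln k$. Thus $P_k\le\rho_k$. ∎

*Proof of Lemma 3.* By the minimax theorem for finite games, it suffices to find, for each distribution $\mu$ on $\mathcal R$, a set $A$ satisfying the inequality in expectation over $f\sim\mu$.

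Let $S$ maximize $\mathbb E_\mu f(S)/\rho_{|S|}$, and let $\pi$ list the users of $S$ first. Let $\bar g$ equal $\mathbb E_\mu g^\pi(f)$ on $S$ and zero elsewhere. By telescoping, $\|\bar g\|_1=\mathbb E_\mu f(S)$. The map $\Gamma(A,\cdot)$ is linear with nonnegative coefficients, so Lemma 2 gives an $A$ with

$$\mathbb E_\mu\Gamma^*(A,f)\ge\Gamma(A,\bar g)\ge\frac{\mathbb E_\mu f(S)}{\rho_{|S|}}\ge\sum_{S'}q_{S'}\frac{\mathbb E_\mu f(S')}{\rho_{|S'|}}.\qquad∎$$

### C. Proof of Theorem 4

The state is always valid by Lemma 1. A queue with $|A|\ge2$ receives forms only when its price is below $1$, that is, when its length is below $V+M$. It receives at most $M$ forms per slot. Hence

$$|\mathcal L_i|\le B:=2^{K-1}(V+2M).$$

Give user $i$ one *credit* for each form deleted from its queues, and let $N$ be the total credit. The number of admitted symbols of user $i$ always equals its credit plus $|\mathcal L_i|$. We first bound $N$ from below, and then convert credit into decoded symbols.

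*Step 1: drift.* Define

$$\psi(y)=\int_0^y\big(1-\min\{1,(u-M)^+/V\}\big)\,du,\qquad\Phi=\sum_{|A|\ge2}\ \sum_{i\in A}\psi(|Q_{i,A}|).$$

Initially $\Phi=0$, and always $\Phi\le KB$. The derivative $\psi'$ is $1/V$-Lipschitz, and $\psi'(|Q_{i,A}|)=1-\phi_{i,A}$ for $|A|\ge2$.

Consider a coded slot with chosen set $A$ and row counts $g$, so that $\|g\|_1=f_t([K])\le M$. For $i\in I$, let $J_i$ be the set of users $j$ for which $G_jx$ is moved. Then $Q_{i,A}$ loses $a=g_i+\sum_{j\in J_i}g_j$ forms, and $Q_{i,A\cup\{j\}}$ gains $g_j$ forms for each $j\in J_i$. User $i$ therefore increases $N+\Phi$ by at least

$$g_i-(1-\phi_{i,A})a+\sum_{j\in J_i}(1-\phi_{i,A\cup\{j\}})g_j-\frac{a^2+\sum_{j\in J_i}g_j^2}{2V}\ \ge\ \gamma_i(A,g)-\frac{\|g\|_1^2}{V}.$$

This also covers $A=\{i\}$: that queue is not counted in $\Phi$, and $1-\phi_{i,A}=0$. For $i\in A\setminus I$ we have $\phi_{i,A}=0$, so $\gamma_i(A,g)=0$. In total, $N+\Phi$ increases by at least

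$$\Gamma^*(A,f_t)-\frac{KMf_t([K])}{V}\ \ge\ \Gamma^*(A,f_t)-\epsilon\frac{f_t([K])}{\rho_K}.$$

Checkpoint slots do not change $N+\Phi$.

Let $q_t$ be the normalized weights at the start of slot $t$, and put $R_t=\sum_Sq_{t,S}f_t(S)/\rho_{|S|}$. Given the past, $H_t$ is independent of the random choices in slot $t$. Applying Lemma 3 and summing over slots gives

$$\mathbb E[N]\ge(1-\epsilon)\,\mathbb E\sum_{t\le T}R_t-\epsilon\,\mathbb E[\mathfrak B_T]-KB.\tag{3}$$

*Step 2: weights.* For $y\in[0,1]$ we have $(1+\epsilon)^y\le1+\epsilon y$. So $\sum_S\nu_S$ grows by a factor of at most $e^{\epsilon R_t/M}$ in slot $t$. This sum starts below $e^K$ and ends at or above $(1+\epsilon)^{\mathfrak B_T/M}$. Since $\ln(1+\epsilon)\ge\epsilon(1-\epsilon)$,

$$\sum_{t\le T}R_t\ge(1-\epsilon)\mathfrak B_T-MK/\epsilon.\tag{4}$$

*Step 3: decoding.* Fix a user $i$. Suppose at least $2B$ successes for $i$ occur after slot $s$. Then some copy of $\mathcal L_i$ taken after slot $s$ has been completely received. By (V1), the user decodes all its symbols admitted before that copy was taken. Their number is at least its credit through slot $s$.

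Call slot $t$ *active* if $H_{t,i}\ne0$. There are at most $\mathrm{OPT}_T(\{i\})\le\mathfrak B_T$ active slots. Credit accrues only in active coded slots, at most $M$ per slot.

Cut the sequence of active slots into runs, ending a run after each success. The last run is incomplete and may be empty. By the preceding argument, the user's credit exceeds its number of decoded symbols by at most the credit earned in the last $2B$ runs.

Put $\beta=\epsilon/(KM)$ and $\Lambda=\lceil\beta^{-1}\ln(1/\beta)\rceil$. Call an active slot *late* if it is not among the first $\Lambda$ slots of its run. The last $2B$ runs contain at most $2B\Lambda$ slots that are not late.

Given the past and the current channel, an active slot is a success with probability at least $\beta$. So any active slot begins a string of $\Lambda$ consecutive unsuccessful active slots with conditional probability at most $(1-\beta)^\Lambda\le\beta$. Each late slot immediately follows such a string, and distinct late slots follow strings with distinct starting points. The expected number of late slots is thus at most $\beta\,\mathbb E[\mathfrak B_T]$. Summing over users,

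$$\mathbb E[U_T]\ge\mathbb E[N]-2KMB\Lambda-\epsilon\,\mathbb E[\mathfrak B_T].\tag{5}$$

Combining (3), (4) and (5) proves the theorem with $C=MK/\epsilon+KB+2KMB\Lambda$. ∎

### D. Proofs of Theorem 5 and Corollary 6

*Proof of Theorem 5.* The assignment of slots to threads depends only on the delays. Suppose thread number $n$ starts in slot $t\le T$. Then $n-1$ distinct earlier slots $s$ satisfy $d_s\ge t-s$. Hence $D\ge n(n-1)/2$, and $n\le1+\sqrt{2D}$.

On its own slots, each thread faces a zero-delay environment that does not see its current random choices. Apply Theorem 4 to each thread and add the bounds. The threads use disjoint data, and the sum of their benchmarks is at least $\mathfrak B_T$. This proves the inequality. The competitive ratio follows by taking $S=[K]$ and using the strict inequality (1). ∎

*Proof of Corollary 6.* Partition the users uniformly at random into $M$ equal groups, one per subchannel. Run Algorithm 2 with one antenna on each group. A group has rank $1$ in slot $t$ exactly when it contains a user with $r_{t,i}=1$.

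Let $a=\min\{M,\sum_ir_{t,i}\}$. A given group misses $a$ specified users with probability at most $(1-1/M)^a$. The expected sum of the ranks is therefore at least $M(1-e^{-a/M})\ge(1-1/e)a$. Now add the bounds of Theorem 5 over the groups and average over the partition. ∎

### E. Proof of Theorem 7

In each slot, draw a user $J_t$ independently from a distribution $(p_i)$. That user receives the symbol $X_t$ on the first antenna, and all others receive zero. Then $\mathrm{OPT}_T=T$. Users with $p_i=0$ decode nothing, and we discard them.

*Step 1: a bound for each ordering.* This is the permutation bound of [5], [6], which we prove for our notion of throughput. Number the users in any order, and put $P_k=p_1+\dots+p_k$. Let $w_k$, $y_k$ and $U_{T,k}$ be the data, observations and throughput of user $k$. Let $\Omega$ consist of the policy's random seed and $J_1,\dots,J_T$, and let $\Omega_t$ be the same with only $J_1,\dots,J_{t-1}$.

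With entropy $\mathbb H$ in base $|\mathbb F|$, define

$$a_k=\mathbb H(y_{\le k}\mid w_{<k},\Omega),\qquad b_k=\mathbb H(y_{\le k}\mid w_{\le k},\Omega).$$

Given $(y_k,\Omega)$, exactly $U_{T,k}$ coordinates of the uniform vector $w_k$ are determined. Together with the independence of the data, this gives

$$\mathbb E[U_{T,k}]\le I(w_k;y_k\mid\Omega)\le I(w_k;y_{\le k}\mid w_{<k},\Omega)=a_k-b_k.$$

The variables $J_t,\dots,J_T$ are independent of the data and $\Omega_t$, which together determine $X_t$ and the earlier observations. The first $k$ users jointly see $X_t$ with probability $P_k$, and otherwise see nothing. By the chain rule,

$$a_k=P_k\sum_t\mathbb H(X_t\mid y_{\le k}^{<t},w_{<k},\Omega_t),\qquad b_k=P_k\sum_t\mathbb H(X_t\mid y_{\le k}^{<t},w_{\le k},\Omega_t).$$

Conditioning reduces entropy, so $a_{k+1}/P_{k+1}\le b_k/P_k$. Also $a_1/P_1\le T$ and $b_k\ge0$. Telescoping gives

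$$\sum_k\frac{\mathbb E[U_{T,k}]}{P_k}\le T.\tag{6}$$

*Step 2: the distribution.* Let $m=\lfloor\sqrt K/2\rfloor$. For $j\in[m]$, form a class of $n_j=\lfloor2m^2/j^2\rfloor-1\ge1$ users, each of weight $2j-1$. This uses fewer than $4m^2\le K$ users, and the rest get weight zero.

Let $Z$ be the total weight, let $p_i$ be the weight of $i$ divided by $Z$, and put $\lambda=Z/(2m^2)$. Since $n_j\ge2m^2/j^2-2$ and $\sum_{j\le m}(2j-1)=m^2$,

$$\lambda\ge\sum_{j\le m}\frac{2j-1}{j^2}-1\ge2\ln(m+1)-\frac{\pi^2}6-1\ge\ln K-5.$$

*Step 3: a random ordering.* Choose a uniform representative from each class, and list the representatives first, in class order. Give the remaining users independent uniform labels in $[0,1]$, and list them by increasing label. Let $P(i)$ be the total probability of user $i$ and its predecessors.

Let $i$ be in class $j$. With probability $1/n_j$ it is the representative, and then

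$$\frac1{P(i)}=\frac Z{j^2}\ge\lambda(n_j+1).$$

Otherwise, given its label $u$, the mean of $P(i)$ is at most $(m^2+2m-1)/Z+u\le1/\lambda+u$. By Jensen's inequality, the mean of $1/P(i)$ in this case is at least $\int_0^1(1/\lambda+u)^{-1}du=\ln(1+\lambda)$. Thus

$$\mathbb E\frac1{P(i)}\ge\lambda+\frac\lambda{n_j}+\Big(1-\frac1{n_j}\Big)\ln(1+\lambda)\ge\lambda+\ln(1+\lambda).$$

Since $\ln K\le\lambda+5\le5(1+\lambda)$, the right side is at least $\ln K+\ln\ln K-7$. Averaging (6) over the random ordering proves the bound. The upper bound on the optimal ratio is Theorem 5. ∎

### F. Proof of Theorem 8

Let $\omega=e^{2\pi\sqrt{-1}/L}$, and fix distinct nonzero $\lambda_1,\dots,\lambda_K\in\mathbb C$. Draw $s_t$ independently and uniformly from $\mathbb Z_L$, and set

$$H_{t,i}=\big(1,\ \omega^{s_t}\lambda_i,\ \dots,\ (\omega^{s_t}\lambda_i)^{M-1}\big).$$

Any $M$ rows form an invertible Vandermonde matrix, so the channel is regular. Identify $x\in\mathbb C^M$ with the polynomial $x(u)=\sum_{a=1}^Mx_au^{a-1}$.

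A linear policy sends $x_t=B_tw$. Here $w$ is the finite vector of all data that it may read, and $B_t$ depends only on the random seed and $s_1,\dots,s_{t-1}$. User $i$ observes $(B_tw)(\omega^{s_t}\lambda_i)$.

*Step 1: virtual receivers.* We construct $L$ receivers, each of which decodes as much as all the real users together.

Take $L$ formal copies $w^0,\dots,w^{L-1}$ of the data vector. For $k\in\mathbb Z_L$ define

$$\Pi_{t,k}(u)=\sum_{l=0}^{L-1}(\omega^ku)^l\,(B_tw^l)(u).$$

Its coefficients are linear forms in the copies. They span a space $\mathcal P_{t,k}$ of dimension at most $M+L-1$.

In slot $t$, virtual receiver $k\in[L]$ observes $\mathcal O_{t,k}=\mathcal P_{t,k-s_t}$. Put $\mathcal Y_k=\sum_t\mathcal O_{t,k}$. For every $i$ and $t$, the space $\mathcal Y_k$ contains

$$\Pi_{t,k-s_t}(\omega^{s_t}\lambda_i)=H_{t,i}B_t\sum_{l=0}^{L-1}(\omega^k\lambda_i)^lw^l.$$

This is what user $i$ would observe if the data vector were $\sum_l(\omega^k\lambda_i)^lw^l$, a vector that does not depend on $t$.

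For a data coordinate $r$ belonging to user $i$, put

$$e_{k,r}=\sum_{l=0}^{L-1}(\omega^k\lambda_i)^lw_r^l.$$

If user $i$ decodes $w_r$, then the same linear combination of observations shows that $e_{k,r}\in\mathcal Y_k$. The forms $e_{k,r}$ are linearly independent, because for each $r$ the $L$ nodes $\omega^k\lambda_i$ are distinct. Hence the spaces $\mathcal E_k=\operatorname{span}_r\{e_{k,r}\}$ are deterministic, their sum is direct, and

$$\dim(\mathcal E_k\cap\mathcal Y_k)\ge U_T\qquad(k\in[L]).\tag{7}$$

*Step 2: a rank chain.* We apply the chain argument of [8], in rank form as in [17], to the virtual receivers. Subscripts such as $\le k$ denote sums of subspaces. Define

$$a_k=\dim(\mathcal Y_{\le k}\mid\mathcal E_{<k}),\qquad b_k=\dim(\mathcal Y_{\le k}\mid\mathcal E_{\le k}).$$

By directness and (7),

$$a_k-b_k=\dim\big(\mathcal E_k\cap(\mathcal Y_{\le k}+\mathcal E_{<k})\big)\ge U_T.\tag{8}$$

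Fix $k<L$ and put $\mathcal C_t=\mathcal E_{\le k}+\sum_{\tau<t}\mathcal O_{\tau,\le k}$. Conditional dimension obeys the chain rule and does not increase when the conditioning space grows. So

$$b_k=\sum_t\dim(\mathcal O_{t,\le k}\mid\mathcal C_t),\qquad a_{k+1}\le\sum_t\dim(\mathcal O_{t,\le k+1}\mid\mathcal C_t).$$

Condition on the seed and $s_1,\dots,s_{t-1}$. This fixes $\mathcal C_t$ and all the spaces $\mathcal P_{t,j}$. For $0\le n\le L$, the conditional mean of $\dim(\mathcal O_{t,\le n}\mid\mathcal C_t)$ is

$$F(n)=\frac1L\sum_{s\in\mathbb Z_L}\dim(\mathcal P_{t,1-s}+\dots+\mathcal P_{t,n-s}\mid\mathcal C_t).$$

As in the sliding-window inequality of [18], apply submodularity to two cyclic windows of length $n$ that differ by a shift of one, and average over $s$. This gives $F(n+1)+F(n-1)\le2F(n)$ for $1\le n<L$. Since $F(0)=0$, it follows that $F(k+1)/(k+1)\le F(k)/k$. Summing over $t$,

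$$\frac{\mathbb E[a_{k+1}]}{k+1}\le\frac{\mathbb E[b_k]}{k}.$$

Divide (8) by $k$, take expectations and telescope:

$$\mathsf h(L)\,\mathbb E[U_T]\le\mathbb E[a_1]\le(M+L-1)T.$$

*Step 3: the ratio.* Here $\mathrm{OPT}_T=MT$. With $L=\lceil M/\ln M\rceil$, every linear policy has ratio at least

$$\frac{M\,\mathsf h(L)}{M+L-1}\ge\frac{\ln M-\ln\ln M}{1+1/\ln M}\ge\ln M-\ln\ln M-1.$$

For the upper bound, apply Theorem 5 with any set $S$ of $M$ users and use (1). ∎
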